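# Simultaneous Coverage Bounds for Conformal Prediction Under Attack via Nested Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial perturbations can destroy the coverage of Conformal Prediction (CP). Massena et al. (2025) use $m$ holdout points to bound the coverage under attack, with confidence $1-\delta$ and for all attack budgets at once. We give a short proof of this guarantee from first principles. Once the value of a holdout count is fixed, the failure events of the different budgets are nested, so a union bound over the possible counts suffices. The original statement needs a correction: it omits a margin $1/m$ present in its proof, and we show that without a margin it is false for small $\delta$. We prove the theorem for all $m\ge2$ and $\delta\in(0,1)$ with the smaller margin $\delta/(m(m-1))$. We also prove it as printed, with no margin, whenever $\delta\ge(m^3+m-2)2^{-m}$.

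## 1. Introduction

Conformal Prediction turns a classifier into a set predictor that contains the true label with a prescribed probability (Vovk et al., 2005). The guarantee concerns clean data, and an adversary who moves the test input slightly can break it (Gendler et al., 2022).

One response is to enlarge the prediction sets. Another is to keep the standard, or *vanilla*, sets and certify how far their coverage can move. The main theorem of Massena et al. (2025, Theorem 3.3) gives such a certificate. It holds for all budgets simultaneously, so the budget may be chosen after seeing the data.

Most of the original proof is spent passing from one budget to a continuum of budgets. We show that monotonicity alone takes care of this step. Our contributions are the following.

1. We derive both sides of the certificate from one lemma with a five-sentence proof. It uses only the definition of the estimators and the continuity of probability along increasing sequences.
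2. We recover the guarantee established by the original proof over its whole range of parameters, with a smaller margin and weaker assumptions.
3. We show that the margin-free statement printed by Massena et al. fails for every $m\ge2$ when $\delta$ is small enough. We also show that it holds unless $\delta$ is exponentially small in $m$, which covers all their experiments.

## 2. Background and Related Works

### 2.1. Split Conformal Prediction

Inputs lie in a Borel set $\mathcal X\subset\mathbb R^d$ and labels in a finite set $\mathcal Y$. Let $s:\mathcal X\times\mathcal Y\to\mathbb R$ be a measurable non-conformity score. Given a calibration set $\mathcal D_{\rm cal}$ of size $n$ and a risk $\alpha\in[\frac1{n+1},1)$, let $q_\alpha$ be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest calibration score. Vanilla CP outputs

$$\mathcal C_\alpha(x)=\{y\in\mathcal Y: s(x,y)\le q_\alpha\}.$$

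### 2.2. Binomial Tail Inversion

Write $F_{m,p}(k)=\sum_{j=0}^k\binom mj p^j(1-p)^{m-j}$ for the binomial distribution function. For a level $t\in(0,1)$ and $k\in\{0,\dots,m\}$, the upper confidence limit of Clopper and Pearson (1934) is

$$u_k=u_k(t)=\max\{p\in[0,1]:F_{m,p}(k)\ge t\}.$$

The maximum exists because $F_{m,p}(k)$ is continuous in $p$ and equals $1$ at $p=0$. By definition,

$$p>u_k\ \Longrightarrow\ F_{m,p}(k)<t. \tag{1}$$

Since $F_{m,p}(k)$ is non-decreasing in $k$, with $F_{m,p}(0)=(1-p)^m$ and $F_{m,p}(m-1)=1-p^m$, we also have

$$1-t^{1/m}=u_0\le u_1\le\dots\le u_{m-1}=(1-t)^{1/m}<u_m=1. \tag{2}$$

### 2.3. Related Works

**Grid methods.** Following Ducoffe et al. (2020), Massena et al. apply the pointwise bound of Langford (2005) on a grid of population quantiles. They then interpolate, at a cost of $1/m$. This requires one-sided continuity of the extreme coverage curves, which they prove by compactness and convexity. The lower bound needs a separate argument, with a sequence of perturbed grids.

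**Order-statistic methods.** Simultaneous bands with Clopper–Pearson endpoints are classical for distribution functions. They correspond to the exact statistic of Berk and Jones (1979); see Aldor-Noiman et al. (2013), Dümbgen and Wellner (2014) and Moscovich et al. (2016). Part (c) of our theorem is the Bonferroni version of this band, and we do not claim the band as new. To derive it along the classical route, one would:

- attach a critical budget to each data point;
- represent these budgets by uniform variables, allowing for atoms and unattained endpoints;
- identify the $u_k$ with quantiles of the Beta laws of uniform order statistics;
- take a union bound.

Our proof keeps the union bound and replaces the first three steps by an inclusion of events.

**Nested families.** Reducing a monotone family to its extreme bad member is an old idea. It underlies the PAC analysis of rectangles (Blumer et al., 1989) and the risk-controlling sets of Bates et al. (2021). Splitting a tail-inversion bound according to the count appears in Leboeuf et al. (2021). The closest result to our Lemma 1 is due to Calafiore (2026, Section 1.1 and Theorem 3), who obtains the same binomial inequality for nested tests within a more general theory of data-dependent decisions. Our contribution is the direct proof of the coverage theorem, together with the treatment of its constant $2m-2$.

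**Paper Outline.** Section 3 states the result and Section 4 discusses it. Appendix A gives the counterexample to the printed statement. Appendix B contains the complete proof and can be read independently of Appendix A. Appendix C checks that the original assumptions imply ours.

## 3. Coverage Bounds for Vanilla CP at All Budgets

### 3.1. Setting: Attacks and Holdout Counts

Fix a realization of $\mathcal D_{\rm cal}$, so that $q_\alpha$ is a constant. Let $(X,Y)$ be a test pair, and let $\mathcal D_{\rm eval}=(X_i,Y_i)_{1\le i\le m}$ consist of $m$ independent copies of it. All these pairs are independent of $\mathcal D_{\rm cal}$.

Fix any norm and put $\mathcal B_\epsilon(x)=\{x'\in\mathcal X:\|x'-x\|\le\epsilon\}$. An *attack* is a map $h$, measurable in $x$, such that $h(x,\epsilon)\in\mathcal B_\epsilon(x)$. Its coverage is

$$\gamma_h(\epsilon)=\mathbb P\big(Y\in\mathcal C_\alpha(h(X,\epsilon))\big).$$

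**Definition 1** (Massena et al., 2025). The *conservative* and *restrictive* prediction sets are

$$\overline{\mathcal C}_{\alpha,\epsilon}(x)=\Big\{y:\inf_{x'\in\mathcal B_\epsilon(x)}s(x',y)\le q_\alpha\Big\},\qquad 
\underline{\mathcal C}_{\alpha,\epsilon}(x)=\Big\{y:\sup_{x'\in\mathcal B_\epsilon(x)}s(x',y)\le q_\alpha\Big\}.$$

Let $\overline\gamma(\epsilon)=\mathbb P(Y\in\overline{\mathcal C}_{\alpha,\epsilon}(X))$ and $\underline\gamma(\epsilon)=\mathbb P(Y\in\underline{\mathcal C}_{\alpha,\epsilon}(X))$. For every $x'\in\mathcal B_\epsilon(x)$ we have $\underline{\mathcal C}_{\alpha,\epsilon}(x)\subseteq\mathcal C_\alpha(x')\subseteq\overline{\mathcal C}_{\alpha,\epsilon}(x)$. Hence

$$\underline\gamma(\epsilon)\le\gamma_h(\epsilon)\le\overline\gamma(\epsilon). \tag{3}$$

The holdout data enter through two counts:

$$N^+(\epsilon)=\#\{i:Y_i\in\overline{\mathcal C}_{\alpha,\epsilon}(X_i)\},\qquad 
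N^-(\epsilon)=\#\{i:Y_i\notin\underline{\mathcal C}_{\alpha,\epsilon}(X_i)\}.$$

Their laws are $\mathrm{Binomial}(m,\overline\gamma(\epsilon))$ and $\mathrm{Binomial}(m,1-\underline\gamma(\epsilon))$. Both counts are non-decreasing in $\epsilon$, because the balls grow. In this notation, the estimators of Massena et al. are

$$\overline\gamma_m^+(\epsilon,t)=u_{N^+(\epsilon)}(t),\qquad \underline\gamma_m^-(\epsilon,t)=1-u_{N^-(\epsilon)}(t).$$

### 3.2. A Simultaneous Control on $\gamma_h$

We assume only that the quantities above are well defined.

**Assumption 1.** For each $\epsilon>0$, the sets $\{(x,y):y\in\overline{\mathcal C}_{\alpha,\epsilon}(x)\}$ and $\{(x,y):y\in\underline{\mathcal C}_{\alpha,\epsilon}(x)\}$ are measurable.

Massena et al. require $\mathcal X$ to be closed and convex, and each $s(\cdot,y)$ to be continuous. These conditions imply Assumption 1 (Appendix C).

**Theorem 1.** *Under Assumption 1, let $m\ge2$, $\delta\in(0,1)$ and $\delta'=\delta/(2m-2)$. For every realization of $\mathcal D_{\rm cal}$ and every attack $h$, the inequality*

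$$\mathbb P_{\mathcal D_{\rm eval}}\Big(\forall\epsilon>0,\ \ \underline\gamma_m^-(\epsilon,t)-\eta\le\gamma_h(\epsilon)\le\overline\gamma_m^+(\epsilon,t)+\eta\Big)\ge1-\delta \tag{4}$$

*holds in each of the following cases:*

- **(a)** *$t=\delta'$ and $\eta\ge\dfrac{\delta}{m(m-1)}$, in particular $\eta=\dfrac1m$;*
- **(b)** *$t=\delta'$ and $\eta=0$, provided that $\delta\ge(m^3+m-2)2^{-m}$;*
- **(c)** *$t=\delta/(2m)$ and $\eta=0$.*

The proof is in Appendix B. We sort the failures by the side of the band and by the value $k<m$ of the count. This gives $2m$ events, each a nested union of events of probability less than $t$, and (c) follows. In case (a), two of the $2m$ events are empty. In case (b), three of them together have probability at most $t$.

**Interpretation.** Part (a) with $\eta=1/m$ is the theorem that the original proof establishes. Part (b) is the theorem as printed, with an added condition on $\delta$. Appendix A shows that some such condition is necessary. For $\delta=10^{-4}$ it holds for all $m\ge28$, and Massena et al. use this $\delta$ with $m\ge5000$. Part (c) needs neither a margin nor a condition, and its constant $2m$ is the smallest one valid for all $\delta$ (Appendix A).

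As in the original work, the conservative sets may be replaced by supersets and the restrictive sets by subsets. This increases both counts and therefore widens the band, by (2).

## 4. Discussion

**Conclusion.** The simultaneous certificate rests on two facts: the holdout counts are binomial, and they are monotone in the budget. The geometry of the input space and the regularity of the score matter only for measurability.

**Limitations and future work.** We do not decide the case $t=\delta'$, $\eta=0$ when

$$(2m-2)(m^2-m)^{-m}\le\delta<(m^3+m-2)2^{-m}.$$

Parts (a) and (c) apply throughout this range. Like the original bound, ours is also conservative for fixed $\delta$ and large $m$. Exact calibration allows a level $t$ of order $1/(\log m\log\log m)$, through a finer analysis (Moscovich et al., 2016, Theorem 4.1).

## Appendix A. On the Statement of Massena et al. (2025, Theorem 3.3)

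That theorem asserts (4) with $t=\delta'$ and $\eta=0$, for all $m\ge2$, all $\delta\in(0,1)$, every attack and almost every $\mathcal D_{\rm cal}$. It is deduced from Theorems B.2 and B.3 of the same paper, which both carry a margin $1/m$. The next result shows that the margin cannot always be dropped.

We read $F_{m,p}$ as the binomial distribution function, as their text specifies. Their formula has the exponent $j$ in place of $m-j$, a misprint that would make the band equal to $[0,1]$.

**Proposition 1.** *There are a data distribution, a score and an attack, satisfying the assumptions of Massena et al., with the following property. For all $m\ge2$ and $0<t<2^{-m}$, with positive probability over $\mathcal D_{\rm cal}$,*

$$\mathbb P_{\mathcal D_{\rm eval}}\Big(\exists\epsilon>0:\gamma_h(\epsilon)\notin\big[\underline\gamma_m^-(\epsilon,t),\overline\gamma_m^+(\epsilon,t)\big]\Big)\ \ge\ 2t\big(m-m(m-1)t^{1/m}\big). \tag{5}$$

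The right-hand side exceeds $(2m-2)t$ when $t<(m^2-m)^{-m}$. The printed statement is therefore false for all $\delta<(2m-2)(m^2-m)^{-m}$. For example, with $m=2$ and $\delta=0.02$, the band fails with probability at least $0.036$. The right-hand side is also equivalent to $2mt$ as $t\to0$, so the constant in Theorem 1(c) cannot be lowered.

*Proof.* Let $X$ be uniform on $\mathcal X=[0,1]$, with any labels, and let $s(x,y)=x$. Define

$$h(x,\epsilon)=\begin{cases}\max(x-\epsilon,0)&\text{if $\epsilon$ is rational,}\\ \min(x+\epsilon,1)&\text{otherwise.}\end{cases}$$

Put $a=t^{1/m}<1/2$. The threshold $q=q_\alpha$ is a uniform order statistic, so it lies in $[a,1-a]$ with positive probability. Fix such a $q$. Then

$$N^+(\epsilon)=\#\{i:X_i\le q+\epsilon\},\qquad N^-(\epsilon)=\#\{i:X_i>q-\epsilon\}.$$

The coverage $\gamma_h(\epsilon)$ equals $\min(q+\epsilon,1)$ for rational $\epsilon$, and $\max(q-\epsilon,0)$ otherwise.

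For $1\le j\le m$, set $a_j=1-u_{m-j}$, so that $0<a_j\le a$ by (2). Let $H_j^+$ be the event that $j$ of the $X_i$ lie in $(1-a_j,1]$ and the other $m-j$ lie in $[a,1-a]$. Define $H_j^-$ in the same way, with $[0,a_j)$ in place of $(1-a_j,1]$. These $2m$ events are disjoint, and the band fails on each of them:

- On $H_j^+$, choose a rational $\epsilon$ with $q+\epsilon$ strictly between $1-a_j$ and the smallest of the $j$ points. Then $\epsilon>0$ and $N^+(\epsilon)=m-j$, so $\overline\gamma_m^+(\epsilon,t)=1-a_j<\gamma_h(\epsilon)$.
- On $H_j^-$, choose an irrational $\epsilon$ with $q-\epsilon$ strictly between the largest of the $j$ points and $a_j$. Then $\epsilon>0$ and $N^-(\epsilon)=m-j$, so $\underline\gamma_m^-(\epsilon,t)=a_j>\gamma_h(\epsilon)$.

The definition of $u_{m-j}$ and a union bound over subsets of size $j$ give

$$t\le F_{m,1-a_j}(m-j)=\mathbb P\big(\mathrm{Binomial}(m,a_j)\ge j\big)\le\binom mj a_j^j.$$

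By Bernoulli's inequality,

$$\mathbb P(H_j^\pm)=\binom mj a_j^j(1-2a)^{m-j}\ge t\big(1-2a(m-j)\big).$$

Summing over $j$ and the two signs yields (5). ∎

## Appendix B. Proof of Theorem 1

### B.1. One Count, All Budgets

**Lemma 1.** *For $\epsilon>0$, let $N(\epsilon)\sim\mathrm{Binomial}(m,p(\epsilon))$, and suppose that $\epsilon\mapsto N(\epsilon)$ is non-decreasing for every outcome. Let $g\le p$ be a deterministic function. Then, for each $k\in\{0,\dots,m\}$, the set*

$$E_k=\{\exists\epsilon>0:\ g(\epsilon)>u_k\ \text{ and }\ N(\epsilon)\le k\}$$

*is measurable, and $\mathbb P(E_k)\le t$.*

*Proof.* The set $S=\{\epsilon>0:g(\epsilon)>u_k\}$ is deterministic, and we may assume it is non-empty. Choose $\epsilon_1\ge\epsilon_2\ge\cdots$ in $S$ tending to $\inf S$, taking the sequence constant if $S$ has a minimum. Every element of $S$ is at least some $\epsilon_n$, so $E_k$ is the increasing union of the events $\{N(\epsilon_n)\le k\}$. Since $p(\epsilon_n)\ge g(\epsilon_n)>u_k$, each of these events has probability $F_{m,p(\epsilon_n)}(k)<t$, by (1). Letting $n\to\infty$ gives $\mathbb P(E_k)\le t$. ∎

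### B.2. A Union Bound over Counts

**Step 1: reduction to $2m$ events, and part (c).** Set $g^+=\gamma_h-\eta$ and $g^-=1-\gamma_h-\eta$. By (3), we have $g^+\le\overline\gamma$ and $g^-\le1-\underline\gamma$. Lemma 1 thus applies to $(N^+,g^+)$ and to $(N^-,g^-)$, and gives events $E_k^\pm$ of probability at most $t$.

The band in (4) fails exactly when $g^\pm(\epsilon)>u_{N^\pm(\epsilon)}$ for some sign and some $\epsilon>0$. As $u_k$ is non-decreasing in $k$ and $g^\pm\le1=u_m$, the failure event equals

$$\bigcup_{k=0}^{m-1}\big(E_k^+\cup E_k^-\big). \tag{6}$$

Its probability is at most $2mt$, which proves (c).

**Step 2: two empty events, and part (a).** Here $t=\delta'\le1/2$, so (2) gives

$$1-u_{m-1}=1-(1-t)^{1/m}\le\frac{-\log(1-t)}m\le\frac{2t}m=\frac{\delta}{m(m-1)}\le\eta.$$

Thus $g^\pm\le1-\eta\le u_{m-1}$, and both events $E_{m-1}^\pm$ are empty. The union (6) has probability at most $(2m-2)t=\delta$.

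**Step 3: merging three events, and part (b).** The condition on $\delta$ forces $m\ge3$, and is equivalent to

$$F_{m,1/2}(2)=(m^2+m+2)\,2^{-m-1}\le t.$$

Let $M^+=\#\{i:Y_i\in\mathcal C_\alpha(X_i)\}$ and $M^-=m-M^+$. Since $x\in\mathcal B_\epsilon(x)$, we have $M^\pm\le N^\pm(\epsilon)$ for all $\epsilon$. The counts $M^+$ and $M^-$ are binomial with parameters summing to $1$. Choose a sign $\sigma$ whose parameter is at least $1/2$. As $F_{m,p}(2)$ is non-increasing in $p$,

$$\mathbb P(E_0^\sigma\cup E_1^\sigma\cup E_2^\sigma)\le\mathbb P(M^\sigma\le2)\le F_{m,1/2}(2)\le t.$$

Adding the other $2m-3$ events shows that (6) has probability at most $(2m-2)t=\delta$. ∎

**N.B.** The proof is unchanged if we take $g^+=\overline\gamma-\eta$ and $g^-=1-\underline\gamma-\eta$. It therefore bounds $\overline\gamma$ and $\underline\gamma$ themselves. By (3), a single event of probability at least $1-\delta$ then serves all attacks.

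## Appendix C. On Measurability

**Proposition 2.** *If $\mathcal X$ is closed and each $s(\cdot,y)$ is continuous, then Assumption 1 holds.*

*Proof.* Fix $y$ and $\epsilon$, and let $D$ be the closed ball of radius $\epsilon$ centered at $0$ in $\mathbb R^d$. Each $\mathcal B_\epsilon(x)$ is compact, so the infimum in Definition 1 is attained. Therefore

$$\{x:y\in\overline{\mathcal C}_{\alpha,\epsilon}(x)\}=\mathcal X\cap\big(\{x'\in\mathcal X:s(x',y)\le q_\alpha\}+D\big),$$

$$\{x:y\notin\underline{\mathcal C}_{\alpha,\epsilon}(x)\}=\mathcal X\cap\bigcup_{r\ge1}\big(\{x'\in\mathcal X:s(x',y)\ge q_\alpha+1/r\}+D\big),$$

where $r$ ranges over the positive integers. The sum of a closed set and a compact set is closed, so both sets are Borel. Since $\mathcal Y$ is finite, Assumption 1 follows. ∎
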